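# A spectral criterion for the global controllability of position-triggered linear walking models with arbitrarily small feet

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear walking models of any order, where a position variable selects the support foot and the center of pressure is confined to that foot. The footholds may be irregular, provided that they differ from a linear function of the position by a bounded offset with vanishing mean. Backward steps are allowed, and no minimum step duration is imposed. We prove that any two states off the switching surfaces can be joined if and only if the stance dynamics is controllable and the averaged dynamics has purely imaginary spectrum. The foot size does not enter this criterion, unstable stance poles are no obstacle, and the transfer time obeys a polynomial bound. We then admit stable and unstable averaged modes that the trigger does not see, such as the lateral modes of the linear inverted pendulum. In this case a sampled-data feedback stabilizes a periodic gait from every viable state off the switching surfaces. The underlying estimate also yields a common generalization of the classical bounded-input controllability theorem and of the "feeble fish" theorem of Burago, Ivanov and Novikov.

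## 1 Introduction

A legged robot can act on its center of mass (CoM) in two ways. It can move the center of pressure within the support foot, which is a continuous but weak action, or it can change the support foot. A basic question in locomotion is from which states these actions can bring the robot to a desired gait.

This question is usually studied on linear reduced-order models, above all the Linear Inverted Pendulum Model (LIPM) [2]. Fixing footholds and contact times in advance leaves a linear system with a bounded input. Such a system is globally controllable exactly when it satisfies the Kalman condition and all its eigenvalues are imaginary [3, 4], so the unstable pole of the LIPM limits recovery. Capturability analysis [5], step timing adaptation [6, 8] and stepping stabilizers [7] enlarge the recoverable set by treating the steps as decision variables.

Bertollo, Lunardi, Del Prete and Zaccarian [1] considered another arrangement, where the footholds are fixed and the CoM position triggers each step. Using reference spreading [9], they proved local asymptotic stability of a longitudinal gait under saturated feedback. They certified a small ellipsoid, observed a much larger basin numerically, and left the lateral motion open. Since the stance dynamics is unstable, they appealed to [4] and regarded the problem as inherently local.

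Global results with small inputs are known for certain nonlinear systems. The classical ones require a recurrent drift [10, 11]. Burago, Ivanov and Novikov [12] replaced recurrence by incompressibility and vanishing mean, for bounded, locally Lipschitz drifts and full actuation; see also [13]. Neither theory covers position-triggered models in general, since these are underactuated and their drift is unbounded, discontinuous and typically not recurrent.

In this paper, we show that the classical obstruction applies to the *averaged* dynamics, in which the foot follows the trigger variable continuously. For position triggers with a bounded offset of vanishing mean, we prove the following.

1. The hybrid model is globally controllable off its switching surfaces if and only if the averaged linear model is globally controllable with bounded inputs (Theorem 1). The feet may be arbitrarily small compared with the gaps between footholds.
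2. If the stance dynamics is controllable and the trigger does not see the non-imaginary averaged modes, then a state off the switching surfaces can be brought onto a periodic gait exactly when it is viable. One feedback does this from all such states (Theorems 2 and 3). This covers the model of [1], with backward steps allowed, together with its lateral motion.

The proof borrows from [12] the idea that a flux which grows geometrically cannot fit in a space of polynomial volume growth. Two new ingredients make this idea work in our setting. A low-gain feedback that preserves large ellipsoids absorbs the unbounded drift. A translation estimate, obtained from linear controllability, replaces the isoperimetric inequality. No conserved energy is needed.

Our results concern reduced-order models with instantaneous steps. A recovery may use backward steps and short stance phases. The feedback relies on stored inputs whose existence we prove, and we give no algorithm to compute them.

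Section 2 introduces the hybrid model. Section 3 selects the low gain and proves the main estimate. Sections 4 and 5 contain the controllability and stability results, and Section 6 applies them to walking models.

## 2 Hybrid model

### 2.1 Position-triggered stepping

Let $x\in\mathbb R^n$ be the state in a fixed frame, and let $\theta=Cx\in\mathbb R^d$ be the trigger variable. We cover $\mathbb R^d$ by a locally finite family of closed convex polyhedra $Q_i$ with nonempty, disjoint interiors, called *cells*. Each cell carries a foothold $p_i\in\mathbb R^m$. We set $p(\theta)=p_i$ for $\theta\in Q_i$, breaking ties by a fixed ordering of the cells. The dynamics is

$$\dot x=Ax+B\big(p(Cx)+u\big),\qquad u\in U, \tag{1}$$

where $U\subset\mathbb R^m$ is a bounded open neighborhood of the origin. It describes the foot and any further bounded actuators.

**Assumption 1.** The matrix $C$ has full row rank and $CB=0$. Moreover, for some matrix $H$, the offset $\varphi(\theta):=p(\theta)-H\theta$ is bounded and satisfies

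$$\bar\varphi(L):=\sup_\theta\left|\frac{1}{\operatorname{vol}\{|\zeta|\le L\}}\int_{|\zeta|\le L}\varphi(\theta+\zeta)\,d\zeta\right|\to0\quad\text{as }L\to\infty .$$

The condition $CB=0$ holds in a mechanical model whenever the trigger depends only on positions. With the *averaged matrix* $A_0:=A+BHC$, equation (1) reads

$$\dot x=A_0x+B\big(\varphi(Cx)+u\big). \tag{2}$$

The pair $(A_0,B)$ is controllable if and only if $(A,B)$ is. The offset may be much larger than the input, so it cannot be cancelled.

A natural example is the *nearest-foothold rule*. Take $d=m$ and a locally finite set $\mathcal P\subset\mathbb R^d$ that comes within some distance $\ell$ of every point. Let $p(\theta)$ be the point of $\mathcal P$ closest to $\theta$. With $H=I$, the offset is the gradient of the bounded function $-\frac12\operatorname{dist}(\theta,\mathcal P)^2$. The divergence theorem gives $\bar\varphi(L)\le d\ell^2/(2L)$, however irregular $\mathcal P$ is.

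The model of [1] is the nearest-foothold rule for

$$A=\begin{bmatrix}0&1\\ \omega^2&0\end{bmatrix},\quad B=\begin{bmatrix}0\\-\omega^2\end{bmatrix},\quad C=\begin{bmatrix}1&0\end{bmatrix},\quad \mathcal P=2\bar r\,\mathbb Z. \tag{3}$$

Its jumps appear when positions are measured from the support foot. Unlike [1], we let the switching surfaces be crossed in both directions.

### 2.2 Solutions

A state $x$ is *regular* if $Cx$ is interior to a cell. Its *clearance* is its distance from the non-regular states. It is a *crossing state* if, near $Cx$, there are exactly two cells, separated by a hyperplane $a^\top\theta=b$ through $Cx$, and $a^\top CAx\ne0$. The remaining states form the singular set $\Sigma$.

A *solution* is a pair $(x,u)$ satisfying (1) almost everywhere, where $x$ is locally absolutely continuous and avoids $\Sigma$. The input is measurable and, on each bounded interval, takes values in a compact subset of $U$. A solution is *complete* if it is defined on $[0,\infty)$.

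Since $\dot\theta=CAx$ is continuous, all foot switches are transversal, and each compact time interval contains finitely many of them. Thus our constructions never use sliding or Zeno motions. The next lemma is proved in Appendix A.

**Lemma 1.** *Let Assumption 1 hold and let $(A,B)$ be controllable.*

*(i) The set $\Sigma$ is closed. Each bounded part of it lies in finitely many affine subspaces of codimension at least two.*

*(ii) For a constant $u\in U$, near each point outside $\Sigma$, equation (1) defines a local flow $\Phi_s$ for small $|s|$. If $\operatorname{tr}A=0$, this flow preserves volume.*

*(iii) A solution on a compact interval, with regular endpoints, persists under small changes of the initial state and uniformly small additive disturbances in (1). The perturbed state converges uniformly to the original one as the perturbations vanish.*

A *$\sigma$-window* of a solution is a time interval of length $h\in(0,1]$ on which both the clearance of $x$ and the distance of $u$ from $\mathbb R^m\setminus U$ are at least $\sigma$. Every time at which the state is regular lies in a window, for some $\sigma>0$.

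**Lemma 2.** *Let $(A,B)$ be controllable. There is $c_1=c_1(A,B)$ with the following property. If $[t,t+h]$ is a $\sigma$-window and*

$$D:=c_1h^{1-2n}\big(|y_0|+|y_1|\big)\le\sigma/2,$$

*then some solution on this interval joins $x(t)+y_0$ to $x(t+h)+y_1$. Its state and input differ from $(x,u)$ by at most $D$.*

**Proof:** Let $G(h)=\int_0^he^{As}BB^\top e^{A^\top s}ds$. We recall the bound $G(h)\ge ch^{2n-1}I$ for $h\le1$ [18]. For a unit vector $z$, the function $B^\top e^{A^\top s}z$ equals a polynomial of degree less than $n$, up to $O(s^n)$. By controllability, the coefficient vector of this polynomial is bounded away from zero. Hence the $L^2(0,h)$ norm of the function is at least $ch^{n-1/2}$ for small $h$, and monotonicity of $G$ covers the remaining $h$.

Add to the input the correction

$$w(s)=B^\top e^{A^\top(h-s)}G(h)^{-1}\big(y_1-e^{Ah}y_0\big),\qquad s\in[0,h]. \tag{4}$$

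The solution of $\dot y=Ay+Bw$ with $y(0)=y_0$ ends at $y_1$, and $|y|,|w|\le D$ for a suitable $c_1$. Therefore $x+y$ stays in the same cell and $u+w$ is admissible. $\square$

### 2.3 Reference signal

Write $x=(x^c,x^s,x^u)$ along the invariant subspaces of $A_0$ whose eigenvalues have zero, negative and positive real part.

A *reference* is a complete solution $(x_r,u_r)$ such that $x_r(0)$ is regular, $x_r^u$ is bounded and, for some $\sigma>0$, there are infinitely many disjoint $\sigma$-windows of length $\sigma$ on which $|\dot x_r|\le1/\sigma$.

A *periodic gait* is a complete solution with $x_r(0)$ regular and

$$x_r(t+T)=x_r(t)+F,\qquad u_r(t+T)=u_r(t),$$

where $A_0F=0$ and translation by $CF$ preserves the cells and the offset on their interiors. Translation by $F$ then maps solutions to solutions. Every periodic gait is a reference, because $x_r^u$, $\dot x_r$ and the clearance are periodic.

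## 3 Feedback gain selection and flux estimate

In this section, $(A_0,B)$ is any controllable pair such that $A_0$ has purely imaginary spectrum. Low-gain design [14] usually makes large ellipsoids contractive. We need a gain that preserves them, since our argument relies on conservation of volume.

**Lemma 3.** *For all sufficiently large $R$ there are matrices $P=P^\top$ and $K$ such that*

$$(A_0+BK)P+P(A_0+BK)^\top=0,\qquad R^2I\le P\le R^{10n}I,\qquad |KP^{1/2}|\le 1/R. \tag{5}$$

We also need a directional version of Anzellotti's pairing inequality [15]. From now on, derivatives of nonsmooth functions are distributional, and $|\nu|$ is the total variation of a measure $\nu$.

**Lemma 4.** *Let $\chi\in L^\infty(\mathbb R^n)$ be such that $\nu=B^\top\nabla\chi$ is a Radon measure. Let $g\in L^\infty(\mathbb R^n;\mathbb R^m)$ satisfy $\operatorname{div}(Bg)=0$. Then, for all $\psi\in C_c^\infty(\mathbb R^n)$,*

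$$\left|\int\chi\,g\cdot B^\top\nabla\psi\,dx\right|\le\|g\|_\infty\int|\psi|\,d|\nu|.$$

The two lemmas are proved in Appendices B and C. They lead to our main estimate: a bounded function that can barely decrease along controlled trajectories is nearly constant.

**Proposition 1.** *Fix an integer $J\ge1$ and let $N=25n^2+J+4$. The following holds for all $\Lambda$ larger than a constant depending only on $(A_0,B,J)$.*

*Let $\bar u\ge1/\Lambda$, let $\kappa$ be a probability measure on $\{v\in\mathbb R^n:|v|\le\Lambda\}$, and let $g:\mathbb R^n\to\mathbb R^m$ be a Borel function such that, with $\bar g(x):=\int g(x+v)\,d\kappa(v)$,*

$$|g|\le\Lambda,\qquad \operatorname{div}(Bg)=0,\qquad |\bar g|\le\bar u/4. \tag{6}$$

*If a measurable function $\chi:\mathbb R^n\to[0,1]$ satisfies*

$$\operatorname{div}\big(\chi\,(A_0x+Bg+Bu)\big)\ge-\Lambda^{-N}\quad\text{for every constant }u\text{ with }|u|<\bar u, \tag{7}$$

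*then*

$$\int_{|x|\le\Lambda}|\chi(x+v)-\chi(x)|\,dx\le\Lambda^{-J}\quad\text{for all }|v|\le\Lambda. \tag{8}$$

**Proof:** The letter $c$ denotes constants depending only on $(A_0,B,J)$, and $\Lambda$ is taken large in terms of them. Set $\varepsilon=\Lambda^{-N}$ and $R=\Lambda^5$, and take $P,K$ from Lemma 3. Let $\|x\|=|P^{-1/2}x|$ and $E_k=\{\|x\|<k\}$. Only ellipsoids with $1\le k\le3N+5$ are used below. By (5),

$$\|x\|\le\frac{|x|}{R},\qquad |Kx|\le\frac{\|x\|}{R},\qquad \operatorname{vol}E_k\le M:=\Lambda^{25n^2+1}. \tag{9}$$

The flow of $A_0+BK$ preserves $\|\cdot\|$. Both $A_0+BK$ and $A_0$ have zero trace, so $\operatorname{tr}(BK)=0$.

*Step 1: the flux measure.* Define the distributions

$$\mu=\operatorname{div}\big(\chi(A_0x+Bg)\big)+2\varepsilon,\qquad \nu=B^\top\nabla\chi,\qquad \alpha=\operatorname{div}(\chi A_0x).$$

Inequality (7) says that $\mu+u\cdot\nu\ge\varepsilon$ whenever $|u|<\bar u$. Taking $u=0$ shows that $\mu$ is a Radon measure with $\mu\ge\varepsilon$. Varying $u$ shows that $\nu$ is a Radon measure with

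$$|\nu|\le\mu/\bar u\le\Lambda\mu. \tag{10}$$

By Lemma 4, $\operatorname{div}(\chi Bg)$ is a measure with total variation at most $\Lambda|\nu|$. Since $|\mu-2\varepsilon|\le\mu$, it follows that $\alpha$ is a measure and

$$|\alpha|\le2\Lambda^2\mu. \tag{11}$$

*Step 2: the flux bounds all translations.* We claim that

$$\int_{E_k}|\chi(x+v)-\chi(x)|\,dx\le c\Lambda^2\mu(E_{k+1}),\qquad |v|\le\Lambda. \tag{12}$$

By controllability, there is a smooth input $w$ for which the solution of $\dot y=A_0y+Bw$ joins $y(0)=0$ to $y(1)=v$, with $|w|,|y|\le c\Lambda$. Given $\psi\in C_c^\infty(E_k)$ with $|\psi|\le1$, put

$$\psi_t(x)=\psi\big(e^{A_0(1-t)}(x-y(t))\big),\qquad t\in[0,1].$$

From (9) we have $\|BKx\|\le|B|R^{-2}\|x\|$, and hence $\|e^{A_0t}x\|\le e^{|B|/R^2}\|x\|$ for $|t|\le1$. Also $\|y(t)\|\le c\Lambda/R$. Thus $\psi_t$ is supported in $E_{k+1}$.

Since $\partial_t\psi_t=-(A_0x+Bw)\cdot\nabla\psi_t$, inequalities (10) and (11) give

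$$\left|\frac{d}{dt}\int\chi\psi_t\,dx\right|=\left|\int\psi_t\,d(\alpha+w\cdot\nu)\right|\le c\Lambda^2\mu(E_{k+1}).$$

Here $\psi_1(x)=\psi(x-v)$, while $\psi_0$ does not depend on $v$. We integrate over $t$ and subtract the same relation for $v=0$. Taking the supremum over $\psi$ proves (12).

*Step 3: the flux grows geometrically.* Let $\rho$ be a smooth function of $\|x\|$ with values in $[0,1]$, equal to one on $E_k$, compactly supported in $E_{k+1}$, and satisfying $|\nabla\rho|\le2/R$. As $(A_0+BK)x\cdot\nabla\rho=0$, we have

$$\int\rho\,d\mu=2\varepsilon\int\rho\,dx+\int\chi\,\big[Kx-\bar g-(g-\bar g)\big]\cdot B^\top\nabla\rho\,dx. \tag{13}$$

Bounding the integrands pointwise gives the crude estimate

$$\mu(E_k)\le(2\varepsilon+c\Lambda/R)M\le M. \tag{14}$$

We now estimate the three terms in the bracket more carefully. Since $\operatorname{tr}(BK)=0$, the first contributes $-\int\rho\,Kx\cdot d\nu$. By (9) and (10), its absolute value is at most $\frac14\int\rho\,d\mu$. Since $\operatorname{div}(B\bar g)=0$, Lemma 4, (6) and (10) give the same bound for the second.

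Up to sign, the third contribution is the $\kappa$-average of

$$I(v):=\int\chi(x)\big(g(x)-g(x+v)\big)\cdot B^\top\nabla\rho(x)\,dx.$$

A change of variables in the part containing $g(x)$ yields

$$\begin{aligned}I(v)={}&\int\big(\chi(x+v)-\chi(x)\big)\,g(x+v)\cdot B^\top\nabla\rho(x+v)\,dx\\&+\int\chi(x)\,g(x+v)\cdot B^\top\nabla\big(\rho(x+v)-\rho(x)\big)\,dx.\end{aligned}$$

Both integrands are supported in $E_{k+2}$. By (12), the first integral has absolute value at most $c\Lambda^3R^{-1}\mu(E_{k+3})$. The second obeys the same bound, by Lemma 4, (10) and $|\rho(x+v)-\rho(x)|\le2\Lambda/R$.

Absorbing the two quarters into the left side of (13) and using $R=\Lambda^5$, we obtain

$$\mu(E_k)\le4\varepsilon M+\Lambda^{-1}\mu(E_{k+3}). \tag{15}$$

*Step 4: iteration.* Apply (15) $N$ times starting from $k=2$, and then use (14):

$$\mu(E_2)\le8\varepsilon M+\Lambda^{-N}M=9\Lambda^{-J-3}.$$

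The ball $\{|x|\le\Lambda\}$ lies in $E_1$. Hence (12) bounds the left side of (8) by $c\Lambda^{-J-1}\le\Lambda^{-J}$. $\square$

## 4 Main controllability result

We now apply Proposition 1 to a truncation of the minimum time function.

**Theorem 1.** *Under Assumption 1, the following are equivalent.*

*(a) Every regular state of (1) can be steered to every regular state.*

*(b) The pair $(A,B)$ is controllable and all eigenvalues of $A_0=A+BHC$ lie on the imaginary axis.*

*Under (b), there is also a constant $\Lambda_0=\Lambda_0(A,B,C,H)$ with the following property. Suppose that $U\supset\{|u|<\bar u\}$, that $\bar\varphi(L)\le\bar u/4$, and that $x_0,x_1$ have clearance at least $\sigma$. Then $x_0$ can be steered to $x_1$ in time at most $\Lambda^{37n^2}$, where*

$$\Lambda=\Lambda_0\max\big\{1,\ |x_0|,\ |x_1|,\ \sup|\varphi|,\ L,\ 1/\bar u,\ 1/\sigma\big\}.$$

For the nearest-foothold rule one can take $L=2d\ell^2/\bar u$. The bound is then polynomial in the gap size and in the inverse foot size, uniformly over the terrain. We have not tried to optimize the exponent.

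**Proof:** We first show necessity, using the fact that regular states are dense. If $(A,B)$ is not controllable, there is a nonzero $z\in\mathbb C^n$ with $z^*A=\lambda z^*$ and $z^*B=0$. Then $|z^*x|$ is monotone, in the same direction along all solutions, which contradicts (a).

If $z^*A_0=\lambda z^*$ with $z\neq0$ and $\operatorname{Re}\lambda\ne0$, then $\xi=z^*x$ satisfies $|\dot\xi-\lambda\xi|\le c$ by (2). When $\operatorname{Re}\lambda>0$, large values of $|\xi|$ cannot be reduced. When $\operatorname{Re}\lambda<0$, they cannot be reached from small ones. Either case contradicts (a).

Now assume (b), and take $\Lambda_0$ large. Set $J=6n^2+1$, so that $N=31n^2+5$ in Proposition 1.

*Two small balls.* While $|x|\le\Lambda$, the motion with $u=0$ has speed at most $c\Lambda$. Run it forward from $x_0$ and backward from $x_1$ for the time $h=\Lambda^{-3}$. Both intervals are $1/(2\Lambda)$-windows, and

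$$c_1h^{1-2n}\Lambda^{-6n}=c_1\Lambda^{-3}\le1/(4\Lambda).$$

Lemma 2 therefore gives two balls $\mathcal B_0,\mathcal B_1\subset\{|x|\le\Lambda/2\}$ of radius $\Lambda^{-6n}$. Every point of $\mathcal B_0$ is reached from $x_0$ in time $h$, and every point of $\mathcal B_1$ can be steered to $x_1$ in time $h$.

*The minimum time function.* Let $\tau(x)\in[0,\infty]$ be the infimum of the positive times at which $x$ can be reached from $x_0$, and define

$$\chi(x)=\max\{0,\ 1-\Lambda^{-N}\tau(x)\}.$$

Applying Lemma 2 just before arrival shows that $\tau$ is upper semicontinuous at regular states. The other states form a null set, so $\chi$ is measurable.

Put $g(x)=\varphi(Cx)$. Since $CB=0$, this function is constant along the image of $B$, and hence $\operatorname{div}(Bg)=0$. Let $\kappa$ be the image of the uniform distribution on $\{|\zeta|\le L\}$ under a fixed right inverse of $C$. Then (6) holds.

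To verify (7), fix $|u|<\bar u$ and let $f=A_0x+Bg+Bu$. We have $\operatorname{tr}A=\operatorname{tr}A_0-\operatorname{tr}(HCB)=0$, so the local flow $\Phi_s$ of Lemma 1(ii) preserves volume. Concatenating solutions gives $\tau(\Phi_sx)\le\tau(x)+s$ for $s>0$. Thus, for a test function $\psi\ge0$ supported near a point outside $\Sigma$,

$$\int\chi\,\frac{\psi\circ\Phi_{-s}-\psi}{s}\,dx=\int\psi\,\frac{\chi\circ\Phi_s-\chi}{s}\,dx\ge-\Lambda^{-N}\int\psi\,dx.$$

Letting $s\to0$, dominated convergence gives

$$-\int\chi f\cdot\nabla\psi\,dx\ge-\Lambda^{-N}\int\psi\,dx. \tag{16}$$

A partition of unity extends (16) to all $\psi\ge0$ supported off $\Sigma$.

For an arbitrary test function $\psi\ge0$, we cut off a $\delta$-neighborhood of the subspaces in Lemma 1(i). This gives smooth functions $\zeta_\delta$ with values in $[0,1]$ that vanish near $\Sigma\cap\operatorname{supp}\psi$ and tend to one almost everywhere. Since the codimension is at least two, $\int_{\operatorname{supp}\psi}|\nabla\zeta_\delta|\,dx=O(\delta)$. Applying (16) to $\zeta_\delta\psi$ and letting $\delta\to0$ proves (7).

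*Conclusion.* We have $\chi\ge1/2$ on $\mathcal B_0$. Suppose that $\chi$ vanishes on $\mathcal B_1=\mathcal B_0+v$. Then (8) gives

$$\tfrac12\operatorname{vol}\mathcal B_0\le\Lambda^{-6n^2-1},$$

which is false for large $\Lambda$. So some point of $\mathcal B_1$ is reached in time less than $\Lambda^N$, and $x_1$ is reached in time less than $\Lambda^N+1\le\Lambda^{37n^2}$. $\square$

The hypothesis $CB=0$ cannot be dropped. Consider the scalar capture point dynamics $\dot\xi=\omega(\xi-p(\xi)-u)$, with nearest footholds in $2\bar r\mathbb Z$. It satisfies (b) with $A_0=0$. However, for $|u|<\bar u<\bar r$ the vector field points toward each cell boundary from both sides, so no boundary can be crossed.

The argument also applies to systems without switching.

**Corollary 1.** *Let $(A_0,B)$ be controllable, and let $A_0$ have purely imaginary spectrum. Let $g:\mathbb R^n\to\mathbb R^m$ be bounded and locally Lipschitz, with $\operatorname{div}(Bg)=0$. Suppose that the averages of $g$ over the cubes $x+[0,L]^n$ tend to zero uniformly in $x$ as $L\to\infty$. Then*

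$$\dot x=A_0x+B\big(g(x)+u\big),\qquad|u|<\bar u,$$

*is globally controllable for every $\bar u>0$.*

**Proof:** Use the correction (4) for the pair $(A_0,B)$, and add $g(x)-g(x+y)$ to it. This shows that both endpoints of any trajectory can be moved slightly. Hence $\tau$ is upper semicontinuous, and balls $\mathcal B_0,\mathcal B_1$ as above exist with some fixed radius. The flows with constant input preserve volume, so (7) holds. Proposition 1 with $J=1$ and $\Lambda$ large shows that $\chi$ cannot vanish on $\mathcal B_1$. $\square$

The case $g=0$ is the sufficiency part of the classical theorem [3, 4]. The case $A_0=0$, $B=I$ is [12, Theorem 1.1].

## 5 Main stability result

The lateral motion of a biped on prescribed footholds remains unstable after averaging. The next assumption admits modes of this kind.

**Assumption 2.** The pair $(A,B)$ is controllable, and $C$ vanishes on the stable and unstable subspaces of $A_0$.

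We call a regular state *viable* if some complete solution starting there has bounded $x^u$. The set $\mathcal V$ of viable states is open by Lemma 2. Viability is clearly necessary for convergence to a reference. We show that it is also sufficient.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $x_r$ be a reference. A regular state $x_0$ admits a solution with $x(t)=x_r(t)$ for all large $t$ if and only if $x_0\in\mathcal V$. If $A_0$ has no eigenvalue with positive real part, then every regular state is viable.*

**Proof:** With $z=\varphi(C_cx^c)+u$, where $C_c$ is the restriction of $C$ to the center subspace, equation (2) splits as

$$\dot x^c=A_cx^c+B_cz,\qquad \dot x^s=A_sx^s+B_sz,\qquad \dot x^u=A_ux^u+B_uz.$$

The first equation is itself a system of the form (1), with averaged matrix $A_c$. It satisfies Assumption 1 and condition (b). Since $CAx=CA_0x=C_cA_cx^c$, a state $x$ is regular or crossing exactly when $x^c$ is so for this subsystem.

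By Theorem 1, we can steer $x^c$ from any regular value to $x_r^c(0)$ and then apply $u_r$. The result is a complete solution, which proves the last assertion.

Now let $(x,u)$ be a complete solution from $x_0\in\mathcal V$ with bounded $x^u$, and fix a window $[0,h]$. For any bounded $z$, the only bounded solution of the third equation is

$$x^u(t)=-\int_t^\infty e^{A_u(t-s)}B_uz(s)\,ds. \tag{17}$$

For the LIPM, this is the boundedness condition of [16].

*Approaching a delayed reference.* Choose a large $t_1>h$ with $x(t_1)$ regular. Let $(\tilde x^c,\tilde u)$ agree with $(x^c,u)$ up to $t_1$, then reach $x_r^c(0)$ at some time $\Delta$, and then follow the reference with delay $\Delta$. Complete it to a solution $\tilde x$ by setting $\tilde x^s(0)=x^s(0)$ and defining $\tilde x^u$ through (17).

The signals $\tilde z$ and $z$ agree up to $t_1$, and their bound does not depend on $t_1$. Hence $\tilde x(h)-x(h)\to0$ as $t_1\to\infty$. For large $t_1$, Lemma 2 therefore steers $x_0$ to $\tilde x(h)$ in time $h$, after which we follow $\tilde x$.

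The center and unstable components of $\tilde x(t+\Delta)-x_r(t)$ vanish for $t\ge0$, the latter by (17). The stable component tends to zero. Applying Lemma 2 in a sufficiently late window of the reference puts the state exactly on the delayed reference.

*Removing the delay.* Let $[t,t+\sigma]$ be a later window of the reference, and let $0\le\eta\le\sigma/2$. Apply Lemma 2 on $[t,t+\sigma-\eta]$ with

$$y_0=0,\qquad y_1=x_r(t+\sigma)-x_r(t+\sigma-\eta).$$

Since $|y_1|\le\eta/\sigma$, this is allowed for all $\eta\le\eta_0$, where $\eta_0>0$ does not depend on the window. The state goes from $x_r(t)$ to $x_r(t+\sigma)$ in time $\sigma-\eta$, so the delay decreases by $\eta$. Finitely many windows remove it exactly. The converse implication holds because $x_r^u$ is bounded. $\square$

We next assemble these inputs into a feedback, in the spirit of patchy hybrid control [17]. The controller starts at time zero and has a timer and a memory.

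**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $x_r$ be a periodic gait. There is a sampled-data feedback with values in $U$ for which the error $e=x-x_r$ has the following properties.*

*(i) If $|e(0)|$ is small, then $\sup_t|e(t)|\le c|e(0)|$.*

*(ii) If $x(0)\in\mathcal V$, then $e$ vanishes after a finite time, which is bounded on compact subsets of $\mathcal V$.*

*(iii) Given a compact set $\mathcal K\subset\mathcal V$ and $\eta>0$, all sufficiently small measurement errors and additive disturbances yield $\limsup_{t\to\infty}|e(t)|\le\eta$ for every $x(0)\in\mathcal K$.*

*No solution starting from a regular state outside $\mathcal V$ converges to the gait.*

**Proof:** Fix a window $[0,h]$ of the gait with $h<T$. Choose $\delta>0$ such that Lemma 2 applies there whenever $|y_0|\le\delta$ and $y_1=0$.

For each $\xi\in\mathcal V$, Theorem 2 gives an input steering $\xi$ to $x_r(N_\xi T)$ in time $N_\xi T$, for some integer $N_\xi\ge1$. By Lemma 1(iii), there is $r_\xi>0$ such that the same input brings every state within $2r_\xi$ of $\xi$ to within $\delta/2$ of that target, even under disturbances of size $r_\xi$. Select a sequence of the open balls with centers $\xi$ and radii $r_\xi$ that covers $\mathcal V$, and store the corresponding inputs.

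At a decision time $kT$, the controller measures $\hat x=x(kT)-kF$ and acts as follows.

- If $|\hat x-x_r(0)|\le\delta$, it applies $u_r$ for one period. During the window it adds the correction (4) with $y_0=\hat x-x_r(0)$ and $y_1=0$.
- Otherwise, it applies the stored input of the first ball containing $\hat x$.

The next decision is taken when this input ends.

Item (i) follows from Lemma 2. Without perturbations, the error vanishes after at most one stored input and one correction. A compact subset of $\mathcal V$ involves only finitely many stored inputs, which proves (ii).

For (iii), a compact neighborhood of $\mathcal K$ in $\mathcal V$ also involves finitely many balls. Let the perturbations have size $\varepsilon$, smaller than their radii and than $\delta/2$. Then a correction starts after at most one stored input. The dynamics is linear during the window, so each correction leaves an error $O(\varepsilon)$ at its end, whatever the measured $y_0$. By Lemma 1(iii), applied to the gait on $[h,T]$, the error remains $o(1)$ as $\varepsilon\to0$ until the next decision. For small $\varepsilon$, all later decisions are therefore corrections, and the error stays below $\eta$ from the end of the first correction onward.

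Finally, convergence to the gait implies that $x^u$ is bounded. $\square$

## 6 Application to walking models

### 6.1 Longitudinal motion and stepping stones

Suppose that the model is translation invariant, meaning that $A\Pi+BH=0$ and $C\Pi=I$ for some matrix $\Pi$. Then $A_0=A-A\Pi C$, and the determinant lemma gives

$$\det(sI-A_0)=s^d\det(sI-A)\det\big(C(sI-A)^{-1}\Pi\big).$$

The spectral condition in Theorem 1 thus concerns the invariant *zeros* of $(A,\Pi,C)$, whereas the classical condition concerns the poles.

For the LIPM (3), this transfer function is $s/(s^2-\omega^2)$, and $A_0$ is a double integrator. Take the gait of [1], with its time origin at mid-stance. By Theorems 2 and 3, once backward steps are allowed, it can be stabilized from every regular state, for every foot length and every initial timing error.

For the two-dimensional LIPM with the nearest-foothold rule, $A_0$ consists of two double integrators. Theorem 1 then applies on every locally finite set of stepping stones that comes within a bounded distance of each point of the plane.

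### 6.2 Lateral motion

Add to (3) the lateral dynamics

$$\ddot y=\omega^2\big(y-(-1)^i\bar y-u_y\big),$$

where $i$ is the index of the longitudinal cell. Take a rectangular foot, with $|u_y|<\bar u_y$. The lateral offset is a square wave of zero mean, so Assumption 1 holds with $H=[1\ \ 0]^\top$. The eigenvalues of $A_0$ are $0,0,\pm\omega$, and the trigger does not see the last two. Thus Assumption 2 holds as well.

The unstable coordinate is $\xi=y+\dot y/\omega$. By (17), a regular state is viable if and only if

$$\left|\xi(0)-\bar y\int_0^\infty\omega e^{-\omega t}(-1)^{i(t)}\,dt\right|<\bar u_y \tag{18}$$

for some complete longitudinal solution from that state. For sufficiency, a constant $u_y$ is enough. By Theorem 3, condition (18) describes the largest basin, among regular states, of every periodic gait of the three-dimensional model.

### 6.3 Higher-order models

Consider a walker carrying an elastically attached load,

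$$\ddot q_1=\omega^2(q_1-p-u)+k_1(q_2-q_1),\qquad \ddot q_2=k_2(q_1-q_2),$$

with $k_1,k_2>0$. Let it step on the foothold nearest to $\theta=(1-\beta)q_1+\beta q_2$. The stance dynamics is controllable, and

$$\det(sI-A_0)=s^2\big(s^2+k_1+k_2-\beta\omega^2\big).$$

Hence any two regular states can be joined exactly when $\beta\omega^2\le k_1+k_2$. The borderline case, where the averaged model is a chain of four integrators, is included.

The trigger can also be designed to satisfy the criterion, however many unstable stance modes there are.

**Corollary 2.** *Consider $\ddot q=A_1q+B_1(p+u)$ with a scalar input, where $A_1$ is invertible and $(A_1,B_1)$ is controllable. There is a trigger $\theta=C_1q$ such that any two regular states can be joined, for every nearest-foothold rule of Section 2.1 and every foot size.*

**Proof:** By pole placement, choose $C_1$ so that the eigenvalues of $A_1+B_1C_1$ are real and nonpositive, and one of them is zero. Since $A_1$ is invertible, $C_1\ne0$. In first-order form, the pair $(A,B)$ is controllable and $CB=0$. The eigenvalues of $A_0$ are the square roots of those of $A_1+B_1C_1$, so Theorem 1 applies. $\square$

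## 7 Conclusions

For linear walking models with position triggers and a bounded offset of vanishing mean, global controllability off the switching surfaces is decided by the averaged dynamics, whatever the foot size. When the stance dynamics is controllable and the trigger does not see the non-imaginary averaged modes, one feedback stabilizes a periodic gait from all viable regular states.

We have not treated lower bounds on the step duration, forward-only walking, or tracking when stable or unstable averaged modes affect the trigger. Sharp transfer times and explicit Lyapunov-based laws attaining the maximal basin in this generality also remain open.

## References

[1] R. Bertollo, G. Lunardi, A. Del Prete, and L. Zaccarian. Hybrid Lyapunov-based feedback stabilization of bipedal locomotion based on reference spreading. arXiv:2405.02184, 2024.

[2] S. Kajita et al. Biped walking pattern generation by using preview control of zero-moment point. In *IEEE International Conference on Robotics and Automation*, 2003.

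[3] R. F. Brammer. Controllability in linear autonomous systems with positive controllers. *SIAM Journal on Control*, 10, 1972.

[4] E. D. Sontag. An algebraic approach to bounded controllability of linear systems. *International Journal of Control*, 39, 1984.

[5] T. Koolen, T. de Boer, J. Rebula, A. Goswami, and J. Pratt. Capturability-based analysis and control of legged locomotion, Part 1. *International Journal of Robotics Research*, 31, 2012.

[6] M. Khadiv, A. Herzog, S. A. A. Moosavian, and L. Righetti. Walking control based on step timing adaptation. arXiv:1704.01271, 2017.

[7] X. Xiong and A. D. Ames. Orbit characterization, stabilization and composition on 3D underactuated bipedal walking via hybrid passive linear inverted pendulum model. arXiv:1910.00684, 2019.

[8] Z. Xiang et al. Adaptive step duration for accurate foot placement: Achieving robust bipedal locomotion on terrains with restricted footholds. arXiv:2403.17136, 2024.

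[9] M. Rijnen, J. J. B. Biemond, N. van de Wouw, A. Saccon, and H. Nijmeijer. Hybrid systems with state-triggered jumps: Sensitivity-based stability analysis with application to trajectory tracking. *IEEE Transactions on Automatic Control*, 65, 2020.

[10] B. Bonnard. Contrôlabilité des systèmes non linéaires. *Comptes Rendus de l'Académie des Sciences*, 292, 1981.

[11] J.-B. Caillau, L. Dell'Elce, A. Herasimenka, and J.-B. Pomet. On the controllability of nonlinear systems with a periodic drift. arXiv:2403.04718, 2024.

[12] D. Burago, S. Ivanov, and A. Novikov. A survival guide for feeble fish. arXiv:1605.01702, 2016.

[13] S. Kryzhevich and E. Stepanov. The saga of a fish: From a survival guide to closing lemmas. arXiv:1801.06200, 2018.

[14] Z. Lin. *Low Gain Feedback*. Springer, 1999.

[15] G. Anzellotti. Pairings between measures and bounded functions and compensated compactness. *Annali di Matematica Pura ed Applicata*, 135, 1983.

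[16] L. Lanari, S. Hutchinson, and L. Marchionni. Boundedness issues in planning of locomotion trajectories for biped robots. In *IEEE-RAS International Conference on Humanoid Robots*, 2014.

[17] C. Prieur, R. Goebel, and A. R. Teel. Hybrid feedback control and robust stabilization of nonlinear systems. *IEEE Transactions on Automatic Control*, 52, 2007.

[18] T. I. Seidman. How violent are fast controls? *Mathematics of Control, Signals, and Systems*, 1, 1988.

## A Proof of Lemma 1

*(i)* Regular and crossing states together form an open set, so $\Sigma$ is closed. In a bounded region, the cell boundaries lie in finitely many distinct hyperplanes. Near a boundary point belonging to only one of them, there are exactly two cells, one on each side. Pairwise intersections of the hyperplanes are empty or have codimension two, and so do their preimages under the surjective map $C$.

The remaining singular states satisfy $a^\top Cx=b$ and $a^\top CAx=0$ for one of the hyperplanes. These two linear forms are independent. Otherwise $a^\top C\ne0$ would be a left eigenvector of $A$ annihilating $B$, contrary to controllability.

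*(ii)* Near a regular state the flow is affine, with Jacobian $e^{As}$. Near a crossing state, the normal velocity $a^\top CAx$ has a constant sign and is the same in both cells. Each short trajectory is therefore a unique concatenation of at most two affine flows, in either time direction. By the implicit function theorem, its crossing time $t$ depends smoothly on the initial state.

The states that cross at time $0$ or $s$ form a null set with null image. Elsewhere $\Phi_s$ is smooth, with Jacobian $e^{As}$ or

$$e^{A(s-t)}\left(I+\frac{B(p_j-p_i)\,a^\top C}{a^\top CAx(t)}\right)e^{At}.$$

The middle factor has determinant one because $CB=0$. If $\operatorname{tr}A=0$, the injective map $\Phi_s$ thus preserves volume.

*(iii)* The solution has finitely many crossings. Near each of them the normal velocity is bounded away from zero, and this remains true under small disturbances. A nearby trajectory therefore crosses the same hyperplane exactly once, at a time that converges to the original crossing time. Between crossings the dynamics is affine. The claim follows by induction on the crossings. $\square$

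## B Proof of Lemma 3

Let $\mathrm i\lambda_j$ be the distinct eigenvalues of $A_0$. For small $\gamma>0$, let $\Omega$ be the set of real $\lambda$ with $|\lambda|\le|A_0|+1$ and $|\lambda-\lambda_j|\ge\gamma$ for all $j$. Define

$$X(\lambda)=(\mathrm i\lambda I-A_0)^{-1}B,\qquad P_\gamma=\int_\Omega XX^*\,d\lambda,\qquad W=\int_\Omega X^*\,d\lambda.$$

Both integrals are real because $\Omega=-\Omega$. Multiply $A_0X+B=\mathrm i\lambda X$ by $X^*$, add the adjoint and integrate. This gives

$$A_0P_\gamma+P_\gamma A_0^\top+BW+W^\top B^\top=0. \tag{19}$$

Cramer's rule gives $P_\gamma\le c\gamma^{-2n}I$. For a lower bound, take a real unit vector $z$ and expand

$$z^\top X(\lambda)=\sum_j\sum_{k=1}^n\frac{a_{jk}(z)}{(\lambda-\lambda_j)^k}.$$

The linear map $z\mapsto(a_{jk}(z))$ is injective by controllability. Hence some coefficient has norm at least a positive constant independent of $z$. For the corresponding $j$ and for $s\in[1,2]$, the point $\lambda_j+\gamma s$ lies in $\Omega$, and

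$$z^\top X(\lambda_j+\gamma s)=\sum_{k=1}^na_{jk}(z)\gamma^{-k}s^{-k}+O(1).$$

The functions $s^{-k}$ are linearly independent in $L^2(1,2)$, so this expression has $L^2(1,2)$ norm at least $c'/\gamma$ for small $\gamma$. It follows that $P_\gamma\ge c''\gamma^{-1}I$ with $c''>0$.

Set $K=WP_\gamma^{-1}$ and $P=\gamma^{1/2}P_\gamma$. Then (19) gives the equality in (5). Moreover,

$$\begin{bmatrix}P_\gamma&W^\top\\ W&|\Omega|I\end{bmatrix}=\int_\Omega\begin{bmatrix}X\\ I\end{bmatrix}\begin{bmatrix}X\\ I\end{bmatrix}^*d\lambda\ge0,$$

so a Schur complement gives $KP_\gamma K^\top\le|\Omega|I$. Altogether,

$$c''\gamma^{-1/2}I\le P\le c\gamma^{1/2-2n}I,\qquad KPK^\top\le c\gamma^{1/2}I.$$

The choice $\gamma=R^{-5}$ proves (5) for large $R$. $\square$

## C Proof of Lemma 4

Let $\eta_\delta$ be a standard mollifier on $\mathbb R^m$, and smooth $\chi$ along the input directions only:

$$\chi_\delta(x)=\int\chi(x-Bw)\,\eta_\delta(w)\,dw.$$

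Then $\chi_\delta\to\chi$ in $L^1_{\rm loc}$, and $B^\top\nabla\chi_\delta$ is a bounded function. Thus $\psi\chi_\delta$ has compact support and bounded derivatives along the columns of $B$. Mollifying it in all variables and using $\operatorname{div}(Bg)=0$, we get $\int g\cdot B^\top\nabla(\psi\chi_\delta)\,dx=0$. Consequently,

$$\begin{aligned}\left|\int\chi_\delta\,g\cdot B^\top\nabla\psi\,dx\right|&\le\|g\|_\infty\int|\psi|\,|B^\top\nabla\chi_\delta|\,dx\\&\le\|g\|_\infty\iint|\psi(x+Bw)|\,\eta_\delta(w)\,dw\,d|\nu|(x).\end{aligned}$$

The last inequality holds because $B^\top\nabla\chi_\delta$ is an average of translates of $\nu$. Letting $\delta\to0$ proves the lemma. $\square$
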